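# The highest attainable breakdown point of minimum divergence estimators under independent non-homogeneous setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent non-homogeneous (INH) observations, minimum divergence estimators are built by averaging a divergence over the sample. The density power divergence (DPD) is the usual choice, and breakdown points of 1/2 have recently been derived for it under restricted kinds of contamination. We determine what the best divergence can achieve against arbitrary outliers in fixed-design regression with $p$ mean parameters and a log-linear scale. Among all Fisher consistent, affine invariant and locally robust divergences that need no smoothing, the highest finite-sample breakdown point equals, up to $p+1$ observations, that of the best weighted $L_1$ regression on the design of the scale. The logarithmic energy distance achieves this value. Once the scale depends on a continuous covariate, the value is asymptotically at most 1/3, and this constant is sharp. A single response breaks the minimum DPD estimator, whatever its tuning parameter. For normal errors and contaminated covariates, we also prove an impossibility result that needs no invariance. These limits belong to the averaging construction: in the normal model, an estimator based on pairwise comparisons has breakdown point tending to 1/2 and full efficiency.

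## 1 Introduction

Minimum divergence estimation offers a general recipe for robust inference. One selects a measure of discrepancy between distributions and fits the model by making it small. The DPD family of Basu et al. (1998) is especially convenient, because it can be estimated without smoothing the data. This property is essential for INH data, where each distribution is observed only once. Ghosh and Basu (2013) defined the minimum DPD estimator (MDPDE) in this setup by minimizing the average of the individual divergences. Their construction yields a minimum divergence estimator (MDE) for any divergence generated by a proper scoring rule (Gneiting and Raftery, 2007).

The global reliability of an estimator is measured by its breakdown point (BP). For identically distributed data, Roy et al. (2023) bounded the asymptotic BP (ABP) of a large class of MDEs from below, and Roy et al. (2026) studied the optimal choice within a family of divergences. Jana et al. (2025) developed the theory for the MDPDE under INH setups and obtained the value 1/2 for normal and exponential regression. Their conditions exclude concentrated contamination, and they only consider parameter sequences along which all the fitted distributions escape together. This leaves a basic question open. *Against arbitrary outliers, does the averaging construction give a high breakdown estimator, with the DPD or with any other divergence?*

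For regression with a constant scale, the outlook is good. With a fixed design, M-estimators with slowly varying loss attain the highest BP of regression equivariant estimators (Mizera and Müller, 1999); see Mizera and Müller (2002) for the Cauchy likelihood with an unknown constant scale. The $L_1$ estimator does considerably worse (He et al., 1990; Ellis and Morgenthaler, 1992), although weights can improve it (Giloni et al., 2006).

We answer the question for regression in which the scale also depends on covariates. This covers heteroscedastic linear and non-linear regression (Carroll and Ruppert, 1982; Amado et al., 2023). Our main result is that **no affine invariant, locally robust divergence does better than weighted $L_1$ regression on the design of the scale, and that one explicit divergence does essentially as well**. The reason is that each model distribution is nearly a mixture of narrower, shifted copies of itself. A Fisher consistent divergence must therefore reward a sharp exact fit. Invariance then forces its score to vary at least linearly in the log-scale, which rules out slowly varying losses. A related tension between robustness and scale invariance of scoring rules was pointed out by Bolin and Wallin (2023). We know of no earlier upper bound below 1/2 for this whole class of estimators.

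**Organization of the paper**: Section 2 defines the estimators and their breakdown points. Section 3 contains the main results, and Section 4 applies them to particular regression setups. Section 5 concludes. Proofs are given in Appendices A and B.

## 2 Preliminary concepts

### 2.1 Minimum divergence estimators in location-scale regression

Consider independent observations

$$y_i=\mu_i(\beta)+e^{z_i^T\gamma}U_i,\qquad i=1,\dots,n,\tag{1}$$

with parameter $\theta=(\beta,\gamma)\in\Theta=\mathbb R^p\times\mathbb R^q$. The functions $\mu_i$ are continuous, and $p=0$ is allowed. The fixed vectors $z_i$ span $\mathbb R^q$ and have first coordinate 1. The errors $U_i$ are copies of a variable $U$ with a known bounded density $f$. We assume that $E\ln(1+|U|)<\infty$ and that $\{f>0\}$ is an interval whose closure contains 0.

For $\xi=(\mu,s)\in\mathbb R^2$, let $F_\xi$ be the distribution of $\mu+e^sU$. Put $\xi_i(\theta)=(\mu_i(\beta),z_i^T\gamma)$. We write $\mathbf e_1,\mathbf e_2,\dots$ for the coordinate vectors.

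We consider divergences of the form $d(G,F_\xi)=\int S(\xi,y)\,dG(y)$ plus a term free of $\xi$, where the *score* $S$ is a real Borel function. Each observation may have its own score $S_i$, chosen with knowledge of the whole design. In particular, arbitrary positive design weights are allowed. The MDE minimizes

$$H_n(\theta)=\frac1n\sum_{i=1}^nS_i(\xi_i(\theta),y_i).\tag{2}$$

The associated functional at $(G_1,\dots,G_n)$ minimizes $H_n^*$, obtained by integrating the $i$-th term against $G_i$.

With $r=(y-\mu)e^{-s}$, the DPD with tuning parameter $\alpha>0$ has the score

$$S_\alpha(\xi,y)=e^{-\alpha s}\left\{\int f^{1+\alpha}-\Big(1+\frac1\alpha\Big)f^\alpha(r)\right\}.$$

We shall also use the logarithmic energy distance, known from two-sample testing (Aslan and Zech, 2005). For independent $X,X'\sim F$ and $Y,Y'\sim G$, this distance and its score are

$$d_{LE}(G,F)=2E\ln|X-Y|-E\ln|X-X'|-E\ln|Y-Y'|,\qquad S_{LE}(\xi,y)=s+2E\ln|r-U|.$$

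### 2.2 Definitions of the breakdown point

We say that the estimator *stays in* a compact set $\mathcal C\subset\Theta$ if the set of minimizers is non-empty and contained in $\mathcal C$. Following Donoho and Huber (1983), it *withstands* $m$ outliers at the sample $y$ if it stays in one compact set under all replacements of at most $m$ responses. Let $m^*(y)$ be the smallest $m\ge0$ that it does not withstand. The finite-sample BP is $m^*(y)/n$.

Jana et al. (2025) contaminate every observation with the same probability. In that scheme the $y_i$ are independent with distributions $(1-\epsilon)F_{\xi_i(\theta_0)}+\epsilon K_i$. Put

$$\pi_n(\epsilon)=\inf_{\mathcal C}\ \sup_{K_1,\dots,K_n}P(\text{the estimator does not stay in }\mathcal C),$$

using outer probability if needed. We define the ABP as the supremum of those $\epsilon\in[0,1/2]$ for which $\pi_n(\epsilon)\to0$, and as zero if there are none. As in their definition, the limit over contaminations precedes the limit in $n$.

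## 3 Breakdown point analysis over all divergences

Write $\Delta_i(\xi,\xi';y)=S_i(\xi,y)-S_i(\xi',y)$. Our main results use the following assumptions, for each $i$.

**(A1)** For every compact $B\subset\mathbb R^2$, $\ \sup_{\xi,\xi'\in B}\sup_y|\Delta_i(\xi,\xi';y)|<\infty$.

**(A2)** $\int\Delta_i(\xi',\xi;y)\,dF_\xi(y)>0$ whenever $\xi'\neq\xi$.

**(A3)** There is $\kappa\in\mathbb R$, common to all $i$, such that
$$\Delta_i(g\xi,g\xi';gy)=e^{\kappa t}\Delta_i(\xi,\xi';y)$$
for all $a,t\in\mathbb R$, where $gy=a+e^ty$ and $g(\mu,s)=(a+e^t\mu,s+t)$.

Assumption (A1) is local robustness. It holds if the gradient of the score is bounded in $y$, locally uniformly in $\xi$, but it requires no smoothness. Assumption (A2) is Fisher consistency, and it holds for every genuine divergence.

Assumption (A3) says that a change of origin and unit only multiplies the divergence by a constant. It is the pointwise form of the affine invariance of Kanamori and Fujisawa (2014). The form $e^{\kappa t}$ is no restriction, since any positive factor must be a locally bounded multiplicative function on the affine group. On the role of such invariance in breakdown theory, see Davies and Gather (2005).

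The DPD satisfies (A1)–(A3) with $\kappa=-\alpha$. So do the pseudo-spherical score, with $\kappa=-\alpha/(1+\alpha)$, and, if $E|U|<\infty$, the continuous ranked probability score, with $\kappa=1$.

For weights $w\in(0,\infty)^n$, a set $J\subset\{1,\dots,n\}$ and $v\in\mathbb R^q$, define

$$N_J(v)=\sum_{i\notin J}w_i|z_i^Tv|-\sum_{i\in J}w_i|z_i^Tv|,$$

$$k(w)=\min\{|J|:N_J(v)<0\text{ for some }v\},\qquad k^*=\max_wk(w).$$

Apart from ties, $k(w)$ is the number of outliers needed to break weighted $L_1$ regression on $z_1,\dots,z_n$. We also need two conditions on the data.

**(C1)** Some $z_j$ lies outside the convex hull of $\{z_i:i\ne j\}$.

**(C2)** $\mu_i(\beta)=x_i^T\beta$, $n>p$, and any $p+1$ of the vectors $(x_i^T,y_i)$ are linearly independent.

Condition (C1) holds whenever the $z_i$ are distinct. For a linear mean with $n>p$, Condition (C2) holds almost surely if any $p$ of the $x_i$ are linearly independent. The following theorem is proved in Appendix A.1.

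**Theorem 3.1.** *Under Assumptions (A1)–(A3), the following hold at every sample $y$.*

*(a) If $\kappa=0$, there are weights $w_i>0$, with $w_i$ determined by $S_i$ alone, such that $m^*(y)\le k(w)$. In particular, $m^*(y)\le k(\mathbf 1)$ if the same divergence is used for all observations.*

*(b) If $\kappa\neq0$ and (C1) holds, then $m^*(y)\le1$.*

For each compact $\mathcal C$, the proof produces outliers for which $\inf_\Theta H_n<\inf_{\mathcal C}H_n$. Hence no rule for choosing among global minimizers can help. The outliers do not depend on the other responses, so the same bounds hold for the functional when some of the $G_i$ are replaced.

The next theorem shows that the bound is attained, up to $p+1$ observations. Its proof is in Appendix A.2.

**Theorem 3.2.** *For any $w\in(0,\infty)^n$, the scores $S_i=w_iS_{LE}$ satisfy (A1)–(A3) with $\kappa=0$. Under (C2), their MDE has $m^*(y)\ge k(w)-p-1$. Consequently, under (C1) and (C2),*

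$$k^*-p-1\ \le\ \max m^*(y)\ \le\ k^*,$$

*where the maximum is over all scores satisfying (A1)–(A3).*

Thus, for fixed $p$, the optimal BP is asymptotically $k^*/n$. It depends on neither the error density nor the design of the mean. For a constant scale, $k(\mathbf 1)=\lfloor n/2\rfloor+1$, and the value 1/2 is reached. One covariate in the scale changes this, as we prove in Appendix A.3.

**Corollary 3.2.1.** *Let $q\ge2$ and let (C1) hold. Every MDE satisfying (A1)–(A3) has $m^*(y)\le\lceil n/3\rceil+1$ at every sample. The constant $1/3$ cannot be lowered.*

These bounds allow the outliers to occupy the worst positions in the design. When the positions are random, as in Jana et al. (2025), the choice of divergence decides between the two extreme values of the ABP. The proof is in Appendix A.4.

**Theorem 3.3.** *Consider a sequence of designs with $p$ and $q$ fixed.*

*(a) If (A1)–(A3) hold with $\kappa\ne0$ and (C1) holds for each $n$, then $\pi_n(\epsilon)\ge\epsilon$. Hence the ABP is zero. This applies to the MDPDE for every $\alpha>0$.*

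*(b) Let $\mu_i(\beta)=x_i^T\beta$, with any $p$ of the $x_i$ linearly independent, and suppose that*
$$\lambda_n=\max_i\ \sup_{v\ne0}\frac{|z_i^Tv|}{\sum_j|z_j^Tv|}\to0.$$
*Then the MDE with $S_i=S_{LE}$ has ABP $1/2$.*

Part (b) restricts neither the contaminating distributions nor the way in which the parameter escapes.

One may hope to avoid these limits by giving up invariance. For normal errors, the next result shows that this gives no guarantee at all once covariates can be contaminated. It uses neither (A1) nor (A3). Subject to integrability, it covers all separable Bregman divergences, as well as Gaussian kernel discrepancies. It is proved in Appendix A.5.

**Theorem 3.4.** *Let $U$ be standard normal, $\mu_i(\beta)=z_i^T\beta$ and $q\ge2$. Let all $S_i$ equal a score $L(|y-\mu|,s)$ that is non-decreasing in its first argument, is integrable under every normal distribution, and satisfies (A2). For each $n$ there is $\sigma_0$ with the following property. If $G_1,\dots,G_{n-1}$ are normal with standard deviations at least $\sigma_0$, then for every $R$ the single pair $(z_n,G_n)$ can be replaced so that $H_n^*$ has no minimizer with $\|\beta\|\le R$.*

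A change of measurement unit brings any normal model into this range. One bad case then breaks the mean parameter itself.

Finally, we show that the model is not responsible for these limits. Let $f_{i,\theta}$ be the density of $y_i$ under (1), with normal errors and $\mu_i(\beta)=x_i^T\beta$. Define

$$Q(\theta,\theta')=\sum_{i=1}^n\frac{f_{i,\theta'}(y_i)-f_{i,\theta}(y_i)}{f_{i,\theta'}(y_i)+f_{i,\theta}(y_i)},\qquad D(\theta,\theta')=\|\gamma-\gamma'\|+\frac{\|\beta-\beta'\|}{e^{(\gamma_1+\gamma_1')/2}}.$$

The *pairwise estimator* minimizes
$$W(\theta)=\sup\{D(\theta,\theta'):Q(\theta,\theta')>0\},\qquad\sup\emptyset=0.$$
It is equivariant under $y_i\mapsto e^ty_i+x_i^Tb$, because $Q$ and $D$ are invariant. The construction combines the T-estimators of Birgé (2006) with a bounded likelihood comparison of the kind used by Baraud et al. (2017). Baraud and Birgé (2018) showed that their estimators agree with maximum likelihood in regular models. The version needed here is proved in Appendix A.6.

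**Theorem 3.5.** *(a) Suppose that (C2) holds and any $q$ of the $z_i$ are linearly independent. Then the pairwise estimator withstands the replacement of any $m\le n/2-p-q$ cases $(x_i,z_i,y_i)$.*

*(b) Let the $(x_i,z_i)$ be bounded, independent and identically distributed, and independent of the errors. Suppose that $P(x_1^Tb=0)=P(z_1^Tv=0)=0$ for all non-zero $b$ and $v$. At the model, the pairwise estimator equals the consistent root of the likelihood equation with probability tending to one. It is therefore asymptotically efficient.*

## 4 Applications to some regression setups

### 4.1 Heteroscedastic linear regression with normal errors

Here the failure of the DPD can be seen directly. Let $j$ be as in (C1), with $x_j\ne0$, and choose $\beta$ to fit $y_j$ exactly. We can send the $j$-th scale to zero and all other scales to infinity. The $j$-th term of (2) then tends to $-\infty$, and the others tend to zero. So the MDPDE does not exist as a global minimizer even for clean data.

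Theorem 3.1 shows how much a different divergence can repair.

**Example 4.1.** Suppose that one divergence satisfying (A1)–(A3) is used for all observations.

- *Equally spaced design.* Let $z_i=(1,i/n)^T$. The interval $[3/4,1]$ carries half of $\int_0^1|t-1/4|\,dt$. Taking $v=(-1/4,1)^T$ shows that the BP is asymptotically at most $1/4$.
- *Normal covariate.* Let the $z_{i2}$ be a standard normal sample. Values with $|z_{i2}|>\sqrt{2\ln2}$ carry asymptotically half of $\sum_i|z_{i2}|$. Taking $v=\mathbf e_2$ gives the asymptotic bound $2\{1-\Phi(\sqrt{2\ln2})\}\approx0.239$. This is the $L_1$ threshold of Dwork et al. (2007).
- *One remote design point.* If $|z_{n2}|>\sum_{i<n}|z_{i2}|$, then $k(\mathbf 1)=1$ and (C1) holds. One response breaks every such MDE.

In the first two cases, Theorem 3.5 shows that the pairwise estimator withstands $n/2-O(1)$ outliers at samples in general position. ∎

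### 4.2 Exponential regression

This is model (1) with $p=0$, $\mu_i=0$ and standard exponential errors. With $\sigma_i=e^{z_i^T\gamma}$, the $i$-th DPD term for $y_i>0$ is

$$\sigma_i^{-\alpha}\left\{\frac1{1+\alpha}-\frac{1+\alpha}{\alpha}e^{-\alpha y_i/\sigma_i}\right\}.$$

Under (C1), let $\sigma_j\to0$, let the other $\sigma_i\to\infty$, and take $y_j=\sigma_j^2$. Thus one small positive response breaks the MDPDE, and its ABP is zero by Theorem 3.3.

The functional behaves differently. Let the $z_i$ be bounded, with any $q$ of them linearly independent, and let $\sigma_{0i}$ be the true means. Under $\epsilon$-contamination of each $G_i$, the $i$-th term of $H_n^*$ is

$$\sigma_i^{-\alpha}\left\{\frac1{1+\alpha}-\frac{1+\alpha}{\alpha}\left[\frac{(1-\epsilon)\sigma_i}{\sigma_i+\alpha\sigma_{0i}}+\epsilon\,c_i\right]\right\},\qquad c_i=c_i(\sigma_i,K_i)\in[0,1].$$

Fix $\epsilon<\alpha/(1+\alpha)^2$. Uniformly in $i$ and $K_i$, this term tends to $+\infty$ as $\sigma_i\to0$ and to 0 as $\sigma_i\to\infty$. It is bounded below by a constant $-C$, and it is at most $-c<0$ at $\sigma_i=\sigma_{0i}$. As $\|\gamma\|\to\infty$, all but $q-1$ of the $|\ln\sigma_i|$ become large. Hence $\liminf nH_n^*\ge-(q-1)C>-cn$ for large $n$, and the functional stays bounded.

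So the functional resists a positive proportion of arbitrary contamination, while the estimator resists none. Theorem 3.2 of Jana et al. (2025) transfers breakdown bounds from the functional to the estimator under strong conditions on the contamination. With the ABP defined as in Section 2.2, those conditions cannot simply be dropped.

## 5 Conclusion

We have identified the highest breakdown point available from averaging an invariant, locally robust divergence in location-scale regression. It is a weighted $L_1$ constant of the design, asymptotically at most 1/3 when the scale depends on a continuous covariate. The logarithmic energy distance achieves it, while the DPD is at the opposite extreme.

The bounds concern global minimizers of (2). They do not cover multi-stage procedures, or local roots selected with the help of another robust estimator. When the location is known, as in Section 4.2, one can also leave the class (A3) by applying a divergence to $\ln y_i$. It would be interesting to find the corresponding optimum for other two-parameter responses, such as gamma or beta variables with covariate-dependent dispersion.

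## Appendix A: Proof of the results

### A.1 Proof of Theorem 3.1

Put
$$\delta_i(a;y)=\Delta_i((0,0),(0,a);y),\qquad\Gamma_i(a)=\sup_y\delta_i(a;y).$$
Thus $\Gamma_i(a)$ is the largest reward that one response can offer for shifting the log-scale by $a$. By (A1), $\delta_i$ is bounded when $a$ is bounded. By (A2), $\Gamma_i\ge0$. By (A3),

$$\delta_i(a+a';y)=\delta_i(a;y)+e^{\kappa a}\delta_i(a';ye^{-a}).\tag{3}$$

**Lemma A.1.** *If $\kappa=0$, then $\delta_i(a;0)=-\nu_ia$ for some $\nu_i>0$.*

*Proof.* We drop the index $i$. By (3), $a\mapsto\delta(a;0)$ is additive. Being locally bounded, it equals $-\nu a$ for some real $\nu$.

Let $\rho(r)=\Delta((0,0),(r,0);r)$, which is locally bounded by (A1). With $r=(y-\mu)e^{-s}$, Assumption (A3) gives $\Delta((\mu,s),(y,s);y)=\rho(r)$ and $\Delta((y,s),(y,0);y)=\nu s$. Therefore

$$S((\mu,s),y)=S((y,0),y)+\nu s+\rho(r).\tag{4}$$

In particular, $\rho(r)=\delta(t;r)+\nu t+\rho(re^{-t})$. By (3), $|\delta(t;\cdot)|\le C(1+|t|)$. Taking $t=\ln(1+|r|)$ gives $|\rho(r)|\le C\{1+\ln(1+|r|)\}$. Hence $\bar\rho=E\rho(U)$ is finite.

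Suppose that $\nu\le0$. Apply (A2) with $\xi=(r,-t)$ and $\xi'=(0,0)$. By (4),

$$E\rho(r+e^{-t}U)>\bar\rho-\nu t\ge\bar\rho\qquad\text{for all }r\in\mathbb R,\ t>0.\tag{5}$$

Integrate over $r\in[a,b]$ and let $t\to\infty$. The function $x\mapsto\int_{a+x}^{b+x}\rho$ is continuous and grows at most logarithmically. Dominated convergence gives $\int_a^b\rho\ge(b-a)\bar\rho$. Thus $\rho\ge\bar\rho$ almost everywhere.

Since $E\rho(U)=\bar\rho$, it follows that $\rho=\bar\rho$ almost everywhere on $\{f>0\}$. For $t>0$, the density of $e^{-t}U$ vanishes outside this interval. Hence $E\rho(e^{-t}U)=\bar\rho$, which contradicts (5) at $r=0$. ∎

**Step 1: Reduction.** For $v\in\mathbb R^q$, let $\theta_t=(0,tv)$. By (A3),

$$n\{H_n(0)-H_n(\theta_t)\}=\sum_{i=1}^n\delta_i\big(tz_i^Tv;\,y_i-\mu_i(0)\big).\tag{6}$$

On a compact set $\mathcal C$, Assumption (A1) bounds $|H_n(\theta)-H_n(0)|$ by a constant that does not depend on the responses. It therefore suffices to find $v$, a set $I$ of the stated size, and values $y_i=y_i(t)$ for $i\in I$, such that (6) tends to $\infty$ uniformly in the other responses. Then $H_n(\theta_t)<\inf_{\mathcal C}H_n$ for large $t$.

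**Step 2: The case $\kappa=0$.** By (3), $\Gamma_i$ is subadditive and
$$\delta_i(a;y)=-\delta_i(-a;ye^{-a})\ge-\Gamma_i(-a).$$
As $\Gamma_i$ is non-negative and locally bounded, Fekete's lemma shows that
$$\Psi_i(a)=\lim_{t\to\infty}\Gamma_i(ta)/t$$
exists in $[0,\infty)$. This function is positively homogeneous, and $\Psi_i(-1)\ge\nu_i$ by Lemma A.1. Put $w_i=\Psi_i(1)+\Psi_i(-1)>0$, so that $\Psi_i(a)+\Psi_i(-a)=w_i|a|$.

Choose $I$ and $v$ with $|I|=k(w)$ and $N_I(v)<0$, and let
$$\Lambda(v)=\sum_{i\in I}\Psi_i(z_i^Tv)-\sum_{i\notin I}\Psi_i(-z_i^Tv).$$
Then $\Lambda(v)+\Lambda(-v)=-N_I(v)>0$. Changing the sign of $v$ if necessary, we have $\Lambda(v)>0$.

For $i\in I$, choose $y_i(t)$ so that the $i$-th term of (6) is at least $\Gamma_i(tz_i^Tv)-1$. Each remaining term is at least $-\Gamma_i(-tz_i^Tv)$, whatever the response. So (6) is at least $t\Lambda(v)-o(t)$. This proves (a).

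**Step 3: The case $\kappa\neq0$.** Apply (3) in steps of length at most one and sum a geometric series. This shows that $\delta_i(a;\cdot)$ converges uniformly to a bounded function $\chi_i$ as $\kappa a\to-\infty$. Letting $\kappa a'\to-\infty$ in (3), we obtain

$$\delta_i(a;y)=\chi_i(y)-e^{\kappa a}\chi_i(ye^{-a}).\tag{7}$$

By (A2), $E\delta_i(a;U)<0$ for $a\ne0$, and hence $E\chi_i(U)\le0$. If $\chi_i$ were non-negative, it would vanish almost everywhere on $\{f>0\}$. Then (7) would give $E\delta_i(1;U)=0$, a contradiction. So $\chi_i(r_i)<0$ for some $r_i$.

Let $j$ be as in (C1). Since the design has an intercept, strict separation gives $v$ with $\kappa z_j^Tv>0>\kappa z_i^Tv$ for all $i\ne j$. Take $y_j(t)=\mu_j(0)+r_je^{tz_j^Tv}$. By (7), the sum (6) is at least $|\chi_j(r_j)|e^{\kappa tz_j^Tv}-C$, whatever the other responses. This proves (b). ∎

### A.2 Proof of Theorem 3.2

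**Lemma A.2.** *If $N_J(v)\le0$ for some $v\ne0$, then $k(w)\le|J|+1$.*

*Proof.* This is clear if $N_J(v)<0$. If $N_J(v)=0$, both sums in $N_J(v)$ are positive, because the $z_i$ span $\mathbb R^q$. Moving one positive term into $J$ makes the difference negative. ∎

Appendix B verifies (A1)–(A3). It also shows that $S_{LE}$ is continuous and differs by a bounded function from
$$\ell(\xi,y)=2\ln(e^s+|y-\mu|)-s.$$

Let $I$ be the set of replaced responses. Below, $c$ and $C$ are positive constants that depend only on the original sample, the design, $w$ and $f$. For $\theta=(\beta,\gamma)$, put
$$b=\ln(1+\|\beta\|),\qquad s_i=z_i^T\gamma,\qquad d_i=b+|s_i-b|=2\max(b,s_i)-s_i.$$

**Step 1: An arbitrary response gains at most $d_i+C$.** For every real $y$,
$$1+|y|\le(1+|\mu|)+|y-\mu|\le(e^s+|y-\mu|)\max\{1,(1+|\mu|)e^{-s}\}.$$
Since $1+|x_i^T\beta|\le Ce^b$, this gives

$$\ell(\xi_i(\theta),y)-\ell(0,y)\ge-2(b-s_i)^+-s_i-C=-d_i-C.\tag{8}$$

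**Step 2: All but $p$ original responses lose at least $d_i-C$.** By (C2), the matrix formed by any $p+1$ of the vectors $(x_i^T,y_i)$ is invertible. Apply these finitely many matrices to the vector $(-\beta^T,1)^T$. It follows that, for every $\beta$, all but at most $p$ original responses satisfy $|y_i-x_i^T\beta|\ge ce^b$. For these,

$$\ell(\xi_i(\theta),y_i)\ge2\max(b,s_i)-s_i-C=d_i-C.\tag{9}$$

**Step 3: Summation.** Let $J$ consist of $I$ and the exceptional indices of Step 2. Use (8) on $J$ and (9) elsewhere. Since $d_i=|z_i^T(b\mathbf e_1)|+|z_i^T(\gamma-b\mathbf e_1)|$, the contaminated objective satisfies

$$n\{H_n(\theta)-H_n(0)\}\ge N_J(b\mathbf e_1)+N_J(\gamma-b\mathbf e_1)-C,\qquad J\supset I,\quad|J\setminus I|\le p.\tag{10}$$

Suppose that $|I|\le k(w)-p-2$. By Lemma A.2 and compactness, $N_J(v)\ge c\|v\|$ for all $v$ and all $|J|\le k(w)-2$. The right side of (10) is then at least $c(b+\|\gamma-b\mathbf e_1\|)-C$. This tends to infinity with $\|\theta\|$, uniformly in the outliers. Since $H_n$ is continuous, the estimator stays in a fixed compact set. Hence $m^*(y)\ge k(w)-p-1$.

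The last assertion follows from this bound and Theorem 3.1, as $k^*\ge1$. ∎

### A.3 Proof of Corollary 3.2.1

By Theorem 3.1, it suffices to show that $k(w)\le\lceil n/3\rceil+1$ for every $w$. We may assume that $n\ge3$. Order the observations by $z_{i2}$, and split them into consecutive non-empty blocks $I_1,I_2,I_3$ of size at most $\lceil n/3\rceil$. Let $c_1\le c_2$ be cut points that weakly separate the blocks. Put

$$v_1=c_2\mathbf e_1-\mathbf e_2,\qquad v_2=(c_1-c_2)\mathbf e_1,\qquad v_3=\mathbf e_2-c_1\mathbf e_1,$$

$$a=\sum_{i\in I_1}w_iz_i-\sum_{i\in I_2}w_iz_i+\sum_{i\in I_3}w_iz_i.$$

On the three blocks, the weak signs of $z_i^Tv_1$ are $(+,+,-)$. Those of $z_i^Tv_2$ are $(-,-,-)$, and those of $z_i^Tv_3$ are $(-,+,+)$. Hence $N_{I_j}(v_j)=-a^Tv_j$ for each $j$.

Since $v_1+v_2+v_3=0$, these three numbers add to zero. As $v_1$ and $v_3$ are non-zero, some non-zero $v_j$ has $N_{I_j}(v_j)\le0$. Lemma A.2 gives the bound.

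For sharpness, take
$$\varphi_i=\pi(i-\tfrac12)/n-\pi/2,\qquad z_i=(1,\tan\varphi_i)^T,\qquad w_i=\cos\varphi_i.$$
If $v=(\cos\psi,\sin\psi)^T$, then $w_i|z_i^Tv|=|\cos(\varphi_i-\psi)|$. By Riemann approximation, the largest $\lfloor\epsilon n\rfloor$ of these terms carry a share of the total that tends to $\sin(\pi\epsilon/2)$, uniformly in $\psi$. This limit crosses 1/2 at $\epsilon=1/3$. Thus $k(w)/n\to1/3$, and Theorem 3.2 applies. ∎

### A.4 Proof of Theorem 3.3

(a) Given $\mathcal C$, let $K_j$ be the point mass at the outlier found in Step 3 of Appendix A.1. With probability $\epsilon$, the $j$-th response takes this value. No minimizer then lies in $\mathcal C$, whatever the other responses.

(b) Fix $\epsilon<1/2$ and $0<\eta<(1-2\epsilon)/4$. Generate a clean sample, which satisfies (C2) almost surely. Independently, put each index in the contaminated set $I$ with probability $\epsilon$.

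Consider the norm $\|v\|_n=\sum_i|z_i^Tv|$. On its unit sphere, $X(v)=\sum_{i\in I}|z_i^Tv|$ is 1-Lipschitz, has mean $\epsilon$, and has variance at most $\lambda_n$. This sphere has an $\eta$-net with at most $(3/\eta)^q$ points. By Chebyshev's inequality, $\sup X\le\epsilon+2\eta$ outside an event of probability at most $(3/\eta)^q\lambda_n/\eta^2$.

Outside that event, every set $J$ in (10), with unit weights, satisfies
$$N_J(v)\ge(1-2\epsilon-4\eta-2p\lambda_n)\|v\|_n.$$
The factor is positive for large $n$. By (10), the estimator then stays in a ball whose radius is a finite measurable function of the clean sample alone. Letting $\mathcal C$ increase to $\Theta$ gives $\pi_n(\epsilon)\le(3/\eta)^q\lambda_n/\eta^2\to0$. ∎

### A.5 Proof of Theorem 3.4

Let $h(r)=EL(e^r|U|,r)$. For $r<r'$, Assumption (A2) and monotonicity give $h(r)<EL(e^r|U|,r')\le h(r')$. They also give two comparisons, where $\succeq$ denotes stochastic order:

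$$|Y-\mu|\succeq e^r|U|\ \Longrightarrow\ EL(|Y-\mu|,s)\ge h(r)\ \text{ for all }s,\tag{11}$$

$$e^s|U|\succeq|Y-\mu|\ \Longrightarrow\ EL(|Y-\mu|,s)\le h(s).\tag{12}$$

**Step 1: The contaminating distribution.** Given $r$ and $\eta>0$, let
$$V\sim(1-\tau)\mathcal N(0,1)+\tau\mathcal N(0,e^{2r}),$$
with $\tau>0$ so small that $EL(|V|,0)<h(0)+\eta$. We claim that there is $a_0$ such that $|a+V|\succeq e^r|U|$ whenever $|a|\ge a_0$. By symmetry, take $a>0$.

Write $\bar\Phi=1-\Phi$. By log-concavity, $\bar\Phi((t-a)e^{-r})/\bar\Phi(te^{-r})$ increases in $t$. At $t=a/2$ it exceeds $2/\tau$ for large $a$. Hence, for $t\ge a/2$,
$$P(|a+V|>t)\ge\tau\bar\Phi((t-a)e^{-r})\ge P(e^r|U|>t).$$

For $0\le t\le a/2$, we have $P(|a+V|\le t)\le2tf_V(a/2)$, where $f_V$ is the density of $V$. Concavity gives $P(e^r|U|\le t)\ge(2t/a)P(e^r|U|\le a/2)$. Since $af_V(a/2)\to0$, the claim follows.

Let $e^{r_i}$ be the standard deviation of $G_i$ for $i<n$. Take $z_n=\mathbf e_1+\lambda\mathbf e_2$ with $\lambda>0$, and let $G_n$ be the distribution of $A+V$. If $A\ge a_0+R(1+\lambda)$, then (A2) and (11) give

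$$nH_n^*(\beta,\gamma)\ge\sum_{i<n}h(r_i)+h(r)\qquad\text{for all }\|\beta\|\le R\text{ and all }\gamma.\tag{13}$$

**Step 2: The case $h(\infty)=\infty$.** Take $\eta=1$ and $A=(R+1)\lambda$. At $\beta=(R+1)\mathbf e_2$ and $\gamma=0$, the value of $nH_n^*$ is bounded above by a constant independent of $r$ and $\lambda$. Choose $r$ so that the right side of (13) exceeds this constant. Then choose $\lambda\ge a_0+R$.

**Step 3: The case $h(\infty)<\infty$.** Let $3\eta=h(\infty)-h(0)$. Choose $\sigma_0$ with $(n-1)\{h(\infty)-h(\ln\sigma_0)\}<\eta$, and $r$ with $h(r)>h(\infty)-\eta$. The right side of (13) then exceeds $nh(\infty)-2\eta$.

Take $\lambda>\max_{i<n}|z_{i2}|$ and $A\ge a_0+R(1+\lambda)$. Consider $\beta=A\mathbf e_1$ and $\gamma=t(\lambda\mathbf e_1-\mathbf e_2)$. The $n$-th log-scale is zero, and all the others tend to infinity with $t$.

For a normal $Y$, the ratio of the quantile functions of $|Y-A|$ and $|U|$ is continuous on $(0,1)$, with finite limits at both ends. Hence $e^s|U|\succeq|Y-A|$ for all large $s$. By (12), for large $t$,
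$$nH_n^*(\beta,\gamma)<(n-1)h(\infty)+h(0)+\eta=nh(\infty)-2\eta.$$
So no minimizer has $\|\beta\|\le R$. ∎

### A.6 Proof of Theorem 3.5

Use $b$, $s_i$ and $d_i$ from Appendix A.2, and note that $d_i\ge\max(b,|s_i|)$. The standard normal density is at most $C(1+|r|)^{-2}$, so $f_{i,\theta}(y)\le Ce^{-\ell(\xi_i(\theta),y)}$.

Call a case *regular* for $\theta$ if $|y_i-x_i^T\beta|\ge ce^b$ and $|z_i^T\gamma|\ge c\|\gamma\|$. By (9), regular cases satisfy

$$f_{i,\theta}(y_i)\le Ce^{-\max(b,\,c\|\gamma\|)}\to0\qquad\text{as }\|\theta\|\to\infty,\tag{14}$$

where $C$ depends only on $c$.

(a) For small $c$ and every $\theta$, all but $p+q-1$ original cases are regular. By (14), their terms in $Q(0,\theta)$ tend to $-1$. At most $m+p+q-1<n/2$ other terms remain, each at most 1. Hence $Q(0,\theta)<0$ outside a compact set $\mathcal C$ that does not depend on the outliers.

It follows that $W(0)\le M:=\max_{\mathcal C}D(0,\cdot)$. Since $Q$ is antisymmetric, $W(\theta)\ge D(\theta,0)$ outside $\mathcal C$. Thus $\{W\le M\}$ is non-empty and lies in the compact set $\{D(\cdot,0)\le M\}$. The function $W$ is a supremum of lower semicontinuous functions, so it attains its minimum there.

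(b) The classical regularity conditions hold, so there is a consistent and efficient likelihood root $\tilde\theta$. We show that, with probability tending to one, $Q(\tilde\theta,\theta)<0$ for all $\theta\ne\tilde\theta$. Then $W$ vanishes at $\tilde\theta$ and is positive elsewhere. All statements below hold with probability tending to one.

*Near $\theta_0$.* Let $l_i=\ln f_{i,\theta}(y_i)-\ln f_{i,\tilde\theta}(y_i)$. Then
$$Q(\tilde\theta,\theta)=\sum_i\tanh(l_i/2)\le\tfrac12\sum_il_i+\sum_i|l_i|^3.$$
The Fisher information is positive definite. Near $\theta_0$, the derivatives of the log-density are bounded by multiples of $1+U_i^2$. On a fixed ball about $\theta_0$, the law of large numbers therefore gives
$$\sum_il_i\le-c'n\|\theta-\tilde\theta\|^2,\qquad\sum_i|l_i|^3\le C'n\|\theta-\tilde\theta\|^3.$$
The claim follows on a smaller fixed ball.

*Far from $\theta_0$.* Neither $(x_1^T,y_1)$ nor $z_1$ gives mass to a hyperplane through the origin. By compactness, the probabilities of the slabs of width $O(c)$ about these hyperplanes tend to zero uniformly as $c\to0$. Slabs form a Vapnik–Chervonenkis class, so their empirical frequencies converge uniformly.

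Hence, for small $c$ and simultaneously for all $\theta$, at least $0.7n$ cases are regular and satisfy $f_{i,\tilde\theta}(y_i)\ge c$. By (14), their terms are at most $-1/2$ outside a fixed large ball. There, $Q(\tilde\theta,\theta)\le-0.35n+0.3n<0$.

*The remaining compact set.* Here $n^{-1}Q(\tilde\theta,\theta)$ converges uniformly to the continuous function $E\{(Z_\theta-1)/(Z_\theta+1)\}$, where $Z_\theta=f_{1,\theta}(y_1)/f_{1,\theta_0}(y_1)$. The variable $Z_\theta$ has mean one and is not constant. By Jensen's inequality, the limit is strictly negative. ∎

## Appendix B: Verification of the assumptions for the logarithmic energy distance

Since $f$ is bounded,
$$0\le E\ln(1+|r-U|)-E\ln|r-U|\le\ln2+2\sup f.$$
Also, $|\ln(1+|r-U|)-\ln(1+|r|)|\le\ln(1+|U|)$. Thus $E\ln|r-U|-\ln(1+|r|)$ is bounded, and so is $S_{LE}-\ell$. Assumption (A1) holds for $\ell$, and hence for $S_{LE}$. Assumption (A3) with $\kappa=0$ is immediate.

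The function $E\ln^+|r-U|$ is continuous by dominated convergence. The function $E\ln^-|r-U|$ is continuous as the convolution of an integrable function with a bounded one. So $S_{LE}$ is continuous.

The integral in (A2) equals $d_{LE}(F_\xi,F_{\xi'})$. Use Frullani's formula
$$\ln|x|=\frac12\int_0^\infty\big(e^{-t}-e^{-tx^2}\big)\frac{dt}t.$$
For each $x$ the integrand has constant sign, and the logarithms in $d_{LE}$ are absolutely integrable. With $\omega=F_\xi-F_{\xi'}$, Fubini's theorem gives
$$d_{LE}(F_\xi,F_{\xi'})=\frac12\int_0^\infty\iint e^{-t(x-y)^2}\,d\omega(x)\,d\omega(y)\,\frac{dt}t.$$
The Gaussian kernel has a strictly positive Fourier transform, and $\omega\ne0$ when $\xi\ne\xi'$. Hence this quantity is positive, which proves (A2).
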